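# A short convergence proof for a viscosity proximal point algorithm in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Izuchukwu, Aremu, Mebawondu and Mewomo. It concerns a viscosity algorithm built from a nonexpansive mapping and the resolvents of finitely many monotone bifunctions on a closed convex subset of a Hadamard space. We show that the algorithm converges strongly to a common solution of the associated equilibrium and fixed point problems. The assumptions are that such a solution exists, that the resolvents are defined on the whole set and have orders bounded away from zero, and that the weights satisfy $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n\gamma_n)$. These follow from the original hypotheses. The only results used without proof are three basic CAT(0) inequalities and Banach's contraction principle.

## 1. Introduction

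Many questions in optimization, among them convex minimization and variational inequalities, can be written as an Equilibrium Problem (EP). For a set $C$ and a bifunction $f:C\times C\to\mathbb R$, this problem asks for an element of

$$EP(f,C):=\{x\in C:\ f(x,y)\ge 0\ \text{ for all } y\in C\}.\tag{1.1}$$

A standard way to find one is the Proximal Point Algorithm (PPA) of Martinet [12] and Rockafellar [14]. In Hadamard spaces, the PPA was studied by Bačák [1] for convex functions and by Kumam and Chaipunya [10] for monotone bifunctions. They obtained $\Delta$-convergence, an analogue of weak convergence. To get strong convergence, one averages each step with a fixed anchor, as Halpern [6] did, or with the value of a contraction, as in Moudafi's viscosity method [13].

Izuchukwu, Aremu, Mebawondu and Mewomo [7] introduced the viscosity-type PPA

$$\begin{cases}y_n=S_{\lambda_n}x_n:=\theta_0x_n\oplus\theta_1J^{f_1}_{\lambda_n}x_n\oplus\cdots\oplus\theta_NJ^{f_N}_{\lambda_n}x_n,\\ x_{n+1}=\alpha_ng(x_n)\oplus\beta_nx_n\oplus\gamma_nTy_n,\qquad n\ge1.\end{cases}\tag{1.2}$$

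The sums and the resolvents $J^f_\mu$ are defined in Section 2. Their main result reads as follows.

**Theorem 1.1** ([7, Theorem 3.6]). *Let $C$ be a nonempty closed convex subset of a Hadamard space. Let $f_1,\dots,f_N:C\times C\to\mathbb R$ be monotone and upper semicontinuous, with $C\subset D(J^{f_i}_\mu)$ for $\mu>0$. Let $T:C\to C$ be nonexpansive, let $g:C\to C$ be a contraction, and assume that $\Gamma:=F(T)\cap\bigcap_iEP(f_i,C)\neq\emptyset$. Let $\alpha_n,\beta_n,\gamma_n,\theta_i\in(0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1=\sum_{i=0}^N\theta_i$, and suppose that*

$$\alpha_n\to0,\quad \sum\alpha_n=\infty,\quad 0<\liminf\beta_n\le\limsup\beta_n<1,\quad \lambda_n\ge\lambda>0,\quad\lambda_n\to\lambda.$$

*Then, for every $x_1\in C$, the sequence (1.2) converges strongly to a point of $\Gamma$.*

The proof in [7] establishes boundedness, derives asymptotic regularity from a lemma of Suzuki, analyses the fixed points of $T\circ S_\lambda$, and compares the iterates with an implicit scheme whose convergence is quoted.

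The shortest route we know from the existing literature combines two other results.

- Khatibzadeh and Mohebbi [8, Theorem 2.3] proved convergence of the Halpern iteration for demiclosed, strongly quasi-nonexpansive sequences of mappings. They first project the anchor onto the solution set and prove boundedness. They then use the subsequence lemma of Saejung and Yotkaew [15], together with $\Delta$-compactness. A related theorem of Sipoş [16] uses Maingé's lemma and an implicit scheme.
- Suzuki [17] reduced viscosity iterations to Halpern iterations. Kohlenbach and Pinto [9] extended this reduction to geodesic spaces.

To reach Theorem 1.1 in this way, one must also verify the hypotheses of [8] and account for the grouping of the terms in (1.2).

In this paper we keep Suzuki's reduction, which we prove in a few lines, and simplify the Halpern part. For the iterates $w_n$ with anchor $u$, we expand the squared distance as in [8], but retain the negative terms. This gives

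$$d^2(w_{n+1},p)\le(1-\alpha_n)d^2(w_n,p)+\alpha_n\big(d^2(u,p)-E_n\big)\qquad\text{for all }p\in\Gamma.$$

The key point is that $E_n\geq 0$ does not depend on $p$, so *$p$ can be chosen last*. The asymptotic center of a subsequence realizing $\liminf E_n$ is a point $p\in\Gamma$ with $d^2(u,p)\le\liminf E_n$. The displayed inequality then forces the whole sequence to converge to $p$.

The proof therefore needs no preliminary boundedness or asymptotic regularity step, no projection theorem, no $\Delta$-compactness, no implicit scheme, and no lemma of Maingé or Saejung–Yotkaew type. It also does not use upper semicontinuity or the convergence of $\{\lambda_n\}$.

We recall from the Hilbert space literature on proximal and split feasibility algorithms the device of dividing residuals by $\alpha_n$ and passing to an extremal subsequence, and we claim no credit for it. Our four auxiliary lemmas are also known. We prove them so that the whole argument can be checked here.

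## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a Hadamard space $(X,d)$. A mapping $R:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(R)$ denotes its set of fixed points.

### 2.1. Geometry of Hadamard spaces

A Hadamard space is a complete CAT(0) space. For $t\in[0,1]$, the point $tx\oplus(1-t)y$ lies on the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $y$. For all points of $X$ and all $t\in[0,1]$, we have the standard inequalities (see [2, Chapter 1] and [3])

$$d^2(tx\oplus(1-t)y,p)\le t\,d^2(x,p)+(1-t)d^2(y,p)-t(1-t)d^2(x,y),\tag{2.1}$$

$$d\big(tx\oplus(1-t)y,\ tx'\oplus(1-t)y'\big)\le t\,d(x,x')+(1-t)d(y,y'),\tag{2.2}$$

$$\langle\overrightarrow{xy},\overrightarrow{pq}\rangle:=\tfrac12\big(d^2(x,q)+d^2(y,p)-d^2(x,p)-d^2(y,q)\big)\le d(x,y)\,d(p,q).\tag{2.3}$$

Longer convex combinations are grouped from the left, as in [7, Remark 2.9]. After terms of weight zero are omitted, they are defined by

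$$\bigoplus_{i=0}^kt_ix_i:=(1-t_k)\Big(\bigoplus_{i=0}^{k-1}\frac{t_i}{1-t_k}x_i\Big)\oplus t_kx_k.\tag{2.4}$$

Other groupings are treated in Remark 3.5.

### 2.2. Asymptotic centers

The next lemma is Edelstein's asymptotic center argument [5]. See [4] for asymptotic centers in Hadamard spaces.

**Lemma 2.1.** *For every bounded sequence $\{w_k\}$ in $C$, there is $p\in C$ such that*

(i) *$d^2(u,p)\le\limsup_k d^2(u,w_k)$ for all $u\in C$;*

(ii) *$Rp=p$ for every nonexpansive $R:C\to C$ with $d(w_k,Rw_k)\to0$.*

*Proof.* Put $\varphi(x)=\limsup_kd^2(x,w_k)$ and $m=\inf_C\varphi\geq 0$. By (2.1),

$$t(1-t)d^2(x,y)\le t(\varphi(x)-m)+(1-t)(\varphi(y)-m)\qquad(x,y\in C,\ 0<t<1).$$

Taking $t=\frac12$ shows that a minimizing sequence for $\varphi$ is Cauchy. Since $\sqrt\varphi$ is $1$-Lipschitz, its limit $p\in C$ satisfies $\varphi(p)=m$. Now take $y=p$, divide by $t$ and let $t\to0$. This gives $d^2(x,p)\le\varphi(x)-m$ for all $x\in C$, which implies (i).

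For (ii), the bound $d(Rp,w_k)\le d(p,w_k)+d(Rw_k,w_k)$ gives $\varphi(Rp)\le m$. Hence $d^2(Rp,p)\le0$. ∎

### 2.3. Resolvent operators and a recursive inequality

A bifunction $f:C\times C\to\mathbb R$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. Its *resolvent* of order $\mu>0$ (see [7, 10]) sends $x$ to the set $J^f_\mu x$ of points $z\in C$ such that $f(z,y)+\frac1\mu\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\ge0$ for all $y\in C$. Written out, this condition is

$$2\mu f(z,y)\ge d^2(x,z)+d^2(z,y)-d^2(x,y)\qquad\text{for all }y\in C.\tag{2.5}$$

The domain $D(J^f_\mu)$ consists of those $x$ for which this set is nonempty.

We also need an elementary form of Xu's lemma [18].

**Lemma 2.2.** *Let $s_n\ge0$, $b_n\in\mathbb R$ and $t_n\in(0,1)$ satisfy $\sum t_n=\infty$ and $s_{n+1}\le(1-t_n)s_n+t_nb_n$. Then $\limsup s_n\le\limsup b_n$.*

*Proof.* Let $M>\limsup b_n$ be real, and choose $k$ with $b_n\le M$ for $n\ge k$. By induction,

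$$s_{n+1}-M\le(s_k-M)\prod_{j=k}^n(1-t_j)\qquad(n\ge k).$$

The product tends to $0$, so $\limsup s_n\le M$. ∎

## 3. Main results

**Lemma 3.1.** *For weights $t_i\ge0$ with sum $1$, points $x_i,y_i\in X$ and $r\in\{1,2\}$,*

$$d^r\Big(\bigoplus_it_ix_i,\ \bigoplus_it_iy_i\Big)\le\sum_it_i\,d^r(x_i,y_i).$$

*Proof.* For $r=1$, apply (2.2) repeatedly. For $r=2$, square the result and use the convexity of $s\mapsto s^2$. ∎

The following properties are essentially those of [10, Proposition 5.4] and [7, Lemma 3.3]. We derive them from one inequality, which is the mutual $(P_2)$ property of [11].

**Lemma 3.2.** *Let $f$ be monotone, write $J_\mu=J^f_\mu$, and suppose that $C\subset D(J_\mu)$ for $\mu>0$. Then:*

(i) *$J_\mu:C\to C$ is single-valued and nonexpansive, and $F(J_\mu)=EP(f,C)$;*

(ii) *$d^2(J_\mu x,q)\le d^2(x,q)-d^2(x,J_\mu x)$ for $x\in C$ and $q\in EP(f,C)$;*

(iii) *$d(x,J_\lambda x)\le d(x,J_\mu x)$ for $x\in C$ and $0<\lambda\le\mu$.*

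*Proof.* Let $p\in J_\lambda x$ and $q\in J_\mu y$. Inserting the bounds (2.5) into $f(p,q)+f(q,p)\le0$ gives

$$(\lambda+\mu)d^2(p,q)\le\mu\big[d^2(x,q)-d^2(x,p)\big]+\lambda\big[d^2(y,p)-d^2(y,q)\big].\tag{3.1}$$

(i) For $\lambda=\mu$, (3.1) and (2.3) give $d(p,q)\le d(x,y)$. Thus $J_\mu$ is single-valued and nonexpansive. For $z=x$, condition (2.5) says exactly that $x\in EP(f,C)$.

(ii) Take $\lambda=\mu$ and $y=q$ in (3.1).

(iii) For $\lambda<\mu$ and $y=x$, (3.1) gives $0\le(\mu-\lambda)[d^2(x,q)-d^2(x,p)]$. ∎

We can now prove the convergence theorem.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a Hadamard space. Let $f_1,\dots,f_N:C\times C\to\mathbb R$ be monotone, with $C\subset D(J^{f_i}_\mu)$ for $\mu>0$. Let $T:C\to C$ be nonexpansive, let $g:C\to C$ be a contraction with coefficient $\tau\in(0,1)$, and assume that $\Gamma:=F(T)\cap\bigcap_iEP(f_i,C)\ne\emptyset$. Suppose that*

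(i) *$\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$;*

(ii) *$\sum\alpha_n=\infty$ and $\alpha_n/(\beta_n\gamma_n)\to0$;*

(iii) *$\lambda_n\ge\lambda>0$ for all $n$;*

(iv) *$\theta_0\ge0$, $\theta_1,\dots,\theta_N>0$ and $\sum_{i=0}^N\theta_i=1$.*

*Then, for every $x_1\in C$, the sequence (1.2) converges strongly to a point $\bar z\in\Gamma$.*

*Proof.* For $u,x\in C$, put

$$H_n(u,x)=\alpha_nu\oplus\beta_nx\oplus\gamma_nTS_{\lambda_n}x,$$

so that $x_{n+1}=H_n(g(x_n),x_n)$. In Steps 1 and 2 we fix an anchor $u\in C$ and study the sequence

$$w_1=x_1,\qquad w_{n+1}=H_n(u,w_n).$$

**Step 1: The basic inequality.** Put $\hat w_n=TS_{\lambda_n}w_n$. By (2.4),

$$w_{n+1}=(1-\gamma_n)v_n\oplus\gamma_n\hat w_n,\qquad\text{where}\quad v_n=a_nu\oplus(1-a_n)w_n,\quad a_n=\frac{\alpha_n}{\alpha_n+\beta_n}.$$

Condition (ii) gives $a_n\to0$. Define $e_n,\sigma_n\ge0$ by

$$e_n=d(v_n,\hat w_n),\qquad\sigma_n^2=\sum_{i=1}^N\theta_i\,d^2(w_n,J^{f_i}_{\lambda_n}w_n).$$

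Let $p\in\Gamma$. Apply Lemma 3.1 with $r=2$, first with all $y_i=w_n$ and then with all $y_i=p$. Together with Lemma 3.2(ii), this gives

$$d(S_{\lambda_n}w_n,w_n)\le\sigma_n,\qquad d^2(\hat w_n,p)\le d^2(S_{\lambda_n}w_n,p)\le d^2(w_n,p)-\sigma_n^2.\tag{3.2}$$

Two applications of (2.1) give

$$\begin{aligned}d^2(w_{n+1},p)\le{}&\alpha_nd^2(u,p)+\beta_nd^2(w_n,p)+\gamma_nd^2(\hat w_n,p)\\&-\alpha_n(1-a_n)d^2(u,w_n)-\gamma_n(1-\gamma_n)e_n^2.\end{aligned}$$

Insert (3.2), and note that $\gamma_n\ge\gamma_n(1-\gamma_n)\ge\beta_n\gamma_n$. We obtain

$$d^2(w_{n+1},p)\le(1-\alpha_n)d^2(w_n,p)+\alpha_n\big(d^2(u,p)-E_n\big),\tag{3.3}$$

where

$$E_n:=(1-a_n)d^2(u,w_n)+\frac{\beta_n\gamma_n}{\alpha_n}\big(\sigma_n^2+e_n^2\big)\tag{3.4}$$

does not depend on $p$.

**Step 2: The sequence $\{w_n\}$ converges to a point of $\Gamma$.** Let $L=\liminf E_n\in[0,\infty]$. By (3.3) and Lemma 2.2,

$$0\le\limsup_{n\to\infty}d^2(w_n,p)\le d^2(u,p)-L\qquad\text{for every }p\in\Gamma.\tag{3.5}$$

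Since $\Gamma\neq\emptyset$, the number $L$ is finite. It remains to find $p\in\Gamma$ with $d^2(u,p)\le L$.

Choose $\{n_k\}$ with $E_{n_k}\to L$. Since $a_n\to0$ and $\beta_n\gamma_n/\alpha_n\to\infty$, (3.4) gives

$$\limsup_kd^2(u,w_{n_k})\le L,\qquad\sigma_{n_k}\to0,\qquad e_{n_k}\to0.\tag{3.6}$$

In particular, $\{w_{n_k}\}$ is bounded. By (3.2) and Lemma 3.2(iii), along $n=n_k$ we have

$$d(w_n,Tw_n)\le d(w_n,v_n)+d(v_n,\hat w_n)+d(\hat w_n,Tw_n)\le a_nd(u,w_n)+e_n+\sigma_n\to0$$

and

$$d(w_n,J^{f_i}_\lambda w_n)\le d(w_n,J^{f_i}_{\lambda_n}w_n)\le\sigma_n/\sqrt{\theta_i}\to0\qquad(1\le i\le N).$$

Apply Lemma 2.1 to $\{w_{n_k}\}$. It yields a point $p$ with $d^2(u,p)\le L$ that is fixed by $T$ and by every $J^{f_i}_\lambda$. Thus $p\in\Gamma$ by Lemma 3.2(i), and (3.5) shows that $w_n\to p$. We denote this limit by $Pu$.

**Step 3: The sequence $\{x_n\}$ converges.** This step is Suzuki's argument [17]. By Lemmas 3.1 and 3.2(i), each $S_{\lambda_n}$ is nonexpansive, and so

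$$d\big(H_n(u,x),H_n(u',x')\big)\le\alpha_nd(u,u')+(1-\alpha_n)d(x,x').\tag{3.7}$$

By induction, the sequences with anchors $u$ and $u'$ stay within distance $d(u,u')$ of each other. Hence $P:C\to\Gamma$ is nonexpansive. By Banach's principle, $P\circ g$ has a unique fixed point $\bar z$ in $C$, and $\bar z\in\Gamma$.

Take $u=g(\bar z)$, so that $w_n\to\bar z$. Since $d(g(x_n),u)\le\tau d(x_n,w_n)+\tau d(w_n,\bar z)$, inequality (3.7) gives

$$d(x_{n+1},w_{n+1})\le\big(1-(1-\tau)\alpha_n\big)d(x_n,w_n)+\tau\alpha_nd(w_n,\bar z).$$

Lemma 2.2, with $t_n=(1-\tau)\alpha_n$ and $b_n=\frac{\tau}{1-\tau}d(w_n,\bar z)$, yields $d(x_n,w_n)\to0$. Therefore $x_n\to\bar z$. ∎

*Remark 3.4.* **Theorem 1.1 is a special case of Theorem 3.3.** Its hypotheses give $\liminf\beta_n>0$ and $\liminf\gamma_n=1-\limsup\beta_n>0$, so $\alpha_n/(\beta_n\gamma_n)\to0$.

The proof uses only the resolvents of orders $\lambda,\lambda_1,\lambda_2,\dots$, and it also identifies the limit. By Step 2 and (3.5), we have $d^2(u,Pu)\le L\le d^2(u,q)$ for all $q\in\Gamma$. Any $q\in\Gamma$ with $d^2(u,q)=L$ is the limit of $\{w_n\}$, again by (3.5). Thus $P$ is the nearest point projection onto $\Gamma$, and $\bar z$ is the unique solution of $\bar z=Pg(\bar z)$.

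*Remark 3.5.* The operation $\oplus$ is not associative in general, and the proof in [7] also uses the two groupings of the three-term sum that differ from (2.4). Theorem 3.3 holds for these too. The grouping in $S_{\lambda_n}$ and in Step 3 is immaterial, since Lemma 3.1 holds for any fixed grouping. In Step 1, use the following choices.

| $w_{n+1}$ | $v_n$ | $a_n$ | $m_n$ | $e_n$ |
|---|---|---|---|---|
| $\beta_nw_n\oplus(1-\beta_n)v_n$ | $a_nu\oplus(1-a_n)\hat w_n$ | $\frac{\alpha_n}{\alpha_n+\gamma_n}$ | $\hat w_n$ | $d(w_n,v_n)$ |
| $\alpha_nu\oplus(1-\alpha_n)v_n$ | $\frac{\beta_n}{1-\alpha_n}w_n\oplus\frac{\gamma_n}{1-\alpha_n}\hat w_n$ | $\alpha_n$ | $v_n$ | $d(w_n,\hat w_n)$ |

In both cases, (3.2) and two applications of (2.1) give (3.3), with $d^2(u,m_n)$ replacing $d^2(u,w_n)$ in (3.4). Moreover, $a_n\to0$ and

$$d(w_n,m_n)\le d(w_n,\hat w_n)\le a_nd(u,m_n)+e_n.$$

Along $\{n_k\}$, we have $\limsup d^2(u,m_n)\le L$ and $\sigma_n,e_n\to0$, so the right side tends to $0$. Hence (3.6) holds, and $d(w_n,Tw_n)\le d(w_n,\hat w_n)+\sigma_n\to0$ along $\{n_k\}$. The rest of the proof is unchanged.

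Taking $T=I$, or taking $N=1$ and $\theta_0=0$, gives the following results, which contain [7, Corollaries 3.7 and 3.8].

**Corollary 3.6.** *Under the hypotheses of Theorem 3.3 with $T=I$, the sequence $x_{n+1}=\alpha_ng(x_n)\oplus\beta_nx_n\oplus\gamma_nS_{\lambda_n}x_n$ converges strongly to a point of $\bigcap_iEP(f_i,C)$.*

**Corollary 3.7.** *Under the hypotheses of Theorem 3.3 with a single bifunction $f$, the sequence $x_{n+1}=\alpha_ng(x_n)\oplus\beta_nx_n\oplus\gamma_nTJ^f_{\lambda_n}x_n$ converges strongly to a point of $EP(f,C)\cap F(T)$.*

## 4. Application to optimization problems

We briefly recover the three applications considered in [7]. Let $C$, $T$, $g$ and the parameters be as in Theorem 3.3. In each case, assume that the $N$ problems have a common solution in $F(T)$. The conclusion is that (1.2) converges strongly to such a solution.

### 4.1. Minimization problem

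Let $h_i:C\to\mathbb R$ be convex and lower semicontinuous. The bifunction $f_i(x,y)=h_i(y)-h_i(x)$ is monotone, and $EP(f_i,C)=\operatorname{argmin}_Ch_i$.

For $x\in C$, the function $h_i+\frac1{2\mu}d^2(\cdot,x)$ has a minimizer $z\in C$ (see [2, Section 2.2]). Compare its values at $z$ and at $ty\oplus(1-t)z$, use (2.1), divide by $t$ and let $t\to0$. This gives (2.5). Thus $J^{f_i}_\mu$ is the proximal mapping of $h_i$, and Theorem 3.3 applies.

### 4.2. Variational inequality problem

Let $A_i:C\to C$ be nonexpansive, and put $f_i(x,y)=\langle\overrightarrow{(A_ix)x},\overrightarrow{xy}\rangle$. Then $EP(f_i,C)$ is the solution set of the variational inequality for $A_i$. By (2.3),

$$f_i(x,y)+f_i(y,x)=\langle\overrightarrow{(A_ix)(A_iy)},\overrightarrow{xy}\rangle-d^2(x,y)\le0.$$

For $x\in C$, Banach's principle gives $z\in C$ with $z=\frac1{1+\mu}x\oplus\frac\mu{1+\mu}A_iz$. Inequality (2.1) for $d^2(z,y)$ rearranges to (2.5). Hence $C\subset D(J^{f_i}_\mu)$, and Theorem 3.3 applies.

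### 4.3. Convex feasibility problem

Let $C_1,\dots,C_N\subset C$ be nonempty, closed and convex. The nearest point projection $P_{C_i}$ is nonexpansive and has fixed point set $C_i$. It also satisfies

$$d^2(P_{C_i}x,q)\le d^2(x,q)-d^2(x,P_{C_i}x)\qquad(q\in C_i)$$

(see [2, Section 2.1]). The proof of Theorem 3.3 uses the resolvents only through the three properties in Lemma 3.2. It therefore applies with $P_{C_i}$ in place of $J^{f_i}_\mu$, and gives strong convergence to a point of $F(T)\cap\bigcap_iC_i$.
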